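\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ER}{\mathit{ER}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\title{The Price of Being (Probably) Right:\\ Lower Bounds for Learning Equilibria When Players Agree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known limits on the welfare of PAC market equilibria come from not knowing which player likes which good. We show that the equilibrium requirement has a cost of its own. Consider a Fisher market with $k$ goods and at least $k$ players who share one unit demand valuation. Giving each good to a different player maximizes welfare, and some exact equilibrium does so. Yet if budgets are far apart, no learner can guarantee this welfare, however many sampled bundles it sees. When goods have distinct values, the best guarantee is one half, for small error $\varepsilon$ and large even $k$. When ties are allowed and $\varepsilon=1/k$, it is $(1+o(1))\ln\ln k/\ln k$. We also give a randomized algorithm for distinct values with expected efficiency $\Omega(1/\rho)$ under every distribution and all budgets, where $\rho$ bounds the ratio between two players' values for a good. The earlier guarantee was $\log n/(\rho n)$ for $n$ players under the uniform distribution.
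\end{abstract}

\section{Introduction}\label{sec:intro}
How much welfare does it cost to be confident that a market is stable? \citet{LPVZ21} study a seller who sees players' values for randomly sampled bundles of indivisible goods. The seller must choose an allocation and prices such that a fresh bundle is unlikely to be both affordable and preferable for any player. Such an outcome is a \emph{PAC equilibrium}. For $n$ unit demand players with budget-normalized values and $k$ goods, they obtain a $1/\min\{n,k\}$ fraction of the best equilibrium welfare, and they show that no deterministic choice of allocation guarantees more.

Their impossibility proof makes no use of prices. It hides each player's favorite good, so that a good allocation cannot be found, stable or not. It therefore says nothing about markets in which players roughly agree on what goods are worth. For these markets \citet{LPVZ21} introduce a disparity parameter $\rho$, the largest ratio between two players' values for the same good. They prove an efficiency of $\log n/(\rho n)$ under the uniform distribution, and a similar bound for other product distributions. They also describe a tension between two algorithms. The one that estimates valuations serves as many players as possible but may be unstable, while the one that learns an equilibrium directly is cautious and may serve few.

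We ask whether every learner faces this tension. The cleanest test is a market with $n\ge k$ and identical valuations. Without the equilibrium requirement, no data is needed, since it is optimal to give each good to a different player. With full information, stability is free, since some equilibrium is optimal. Any loss is thus the cost of \emph{learning} to be stable. Call budgets \emph{steep} if each is more than $k$ times the next. Our lower bounds hold for steep budgets, and also under much weaker separation conditions given in the theorems.

Our contributions are as follows.
\begin{itemize}
\item \textbf{With distinct values, stability costs a factor of two.} For identical valuations, steep budgets, $n\ge k$ and fixed error $\varepsilon$, no algorithm has efficiency above $\frac12+4\varepsilon+o(1)$ as $k$ grows through even numbers (Theorem~\ref{thm:half}). Conversely, a randomized polynomial-time learner with failure probability $\delta$ has expected efficiency $(1-\delta)/(2\rho)$ for $n\ge k$, under all budgets and distributions. It loses a further factor of $1-1/e$ when $n<k$ (Theorem~\ref{thm:distinct}). For $n\ge k$ and $m$ samples, the order $1/\rho$ is optimal even under the uniform distribution, as long as $\rho\le k/\log_2(mk)$ (Theorem~\ref{thm:uniform}).
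\item \textbf{With ties, the cost is unbounded.} \citet{LPVZ21} assume distinct values as a tie-breaking convenience. We show that the assumption changes what can be learned. Let $M=\min\{k/\delta,1/\varepsilon\}\ge16$. For identical valuations, steep budgets and $n\ge k$, the optimal efficiency is
\[
\Theta\Big(\max\Big\{\frac{\ln\ln M}{\ln M},\frac1{\sqrt k}\Big\}\Big).
\]
The leading constant is $1$ when $M\to\infty$ and the second term is of lower order (Corollary~\ref{cor:ties}).
\end{itemize}
All our lower bounds apply to randomized algorithms. The two for identical valuations hold even if the algorithm knows the distribution and has unlimited samples.

\subsubsection*{Paper Structure}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:template} analyzes a procedure on which our two main algorithms are built. We then treat distinct values (Section~\ref{sec:distinct}) and ties (Section~\ref{sec:ties}), each time giving an algorithm first and then the limits on improving it.

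\subsection{Related Work}
\citet{JZ20} define PAC equilibria and bound their sample complexity. They point out that two valuation profiles can agree on the data and disagree on which outcomes are stable; our lower bounds measure the welfare this costs. The closest work is \citet{LPVZ21}, and we borrow three ideas from it. These are locating a favorite good by intersecting and subtracting samples, \emph{burning} a good by making it unaffordable, and their example of an indistinguishable pair of goods that defeats one indirect algorithm. Theorem~\ref{thm:half} uses many such pairs to defeat every algorithm. We know of no later improvement to their unit demand bounds.

Other work considers different objectives or different data. \citet{BRS17} prove limits on optimization from samples, with no stability constraint. \citet{ACG21} learn competitive equilibria from noisy value estimates, and \citet{Aziz23} study envy-free house allocation under uncertain preferences. \citet{LMMP24} study approximation and learning with ties in two-sided matching, against a different benchmark. Our proofs use standard tools: serial dictatorship \citep[see][]{Svensson99}, the duality between fractional colorings and fractional cliques \citep[see][]{SU97}, and averaging over a random instance \citep{Yao77}.

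\section{Model and Preliminaries}\label{sec:model}
A market has players $N=\{1,\dots,n\}$ with known budgets $b_1>\dots>b_n>0$, and a set $G$ of $k\ge2$ goods. Budgets are \emph{steep} if $b_i>kb_{i+1}$ for all $i<n$. Valuations are \emph{unit demand}: $v_i(S)=\max_{g\in S}v_i(g)$ and $v_i(\emptyset)=0$, where values are nonnegative and not all zero. The market has \emph{distinct values} if $v_i(g)\ne v_i(g')$ for every $i$ and all $g\ne g'$. It has \emph{disparity at most $\rho$} if $v_i(g)\le\rho\,v_j(g)$ for all $i,j,g$. We consider only finite $\rho$. The case $\rho=1$ is that of identical valuations.

An \emph{outcome} $(\cA,\vec p)$ consists of disjoint bundles $A_1,\dots,A_n$ and prices $p_g\in[0,\infty]$ with $p(A_i)\le b_i$ for every $i$, where $p(S)=\sum_{g\in S}p_g$. As in \citet{LPVZ21}, the market need not clear. To \emph{burn} a good is to leave it unallocated at price $\infty$. A player is \emph{served} if her bundle is nonempty.

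A bundle $S$ \emph{violates} an outcome if some player $i$ has $p(S)\le b_i$ and $v_i(S)>v_i(A_i)$. An outcome that no bundle violates is an \emph{equilibrium}. Given a distribution $\cD$ over bundles, an outcome is an \emph{$\varepsilon$-PAC equilibrium} if
\[
L_{\cD}(\cA,\vec p)=\Pr_{S\sim\cD}[S\text{ violates }(\cA,\vec p)]<\varepsilon.
\]
Let $\OPT_v$ be the largest welfare of an equilibrium. The \emph{efficiency ratio} of an allocation is $\ER_v(\cA)=\sum_iv_i(A_i)/\OPT_v$.

\emph{Serial dictatorship} always gives an equilibrium: players $i=1,2,\dots$ in turn take a favorite remaining good at price $b_i$, and leftover goods are burnt. If $n\ge k$, it gives every good to a different player. Hence
\begin{equation}\label{eq:opt}
\text{if $n\ge k$ and all $v_i=v$, then}\quad \OPT_v=\sum_{g\in G}v(g)\quad\text{and}\quad\ER_v(\cA)\le1\text{ for all }\cA.
\end{equation}

An algorithm receives $m$ independent samples from $\cD$, together with every player's value for each sample. It outputs an outcome, possibly at random, and \emph{succeeds} if this is an $\varepsilon$-PAC equilibrium. For $\varepsilon,\delta\in(0,1)$, it is an \emph{$(\varepsilon,\delta)$-learner} for a class of valuation profiles if it succeeds with probability at least $1-\delta$ for every profile in the class and every $\cD$. Its \emph{efficiency} on an instance $(v,\cD)$ is
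\[
\E\big[\ER_v(\cA)\cdot\mathbf 1\{L_{\cD}(\cA,\vec p)<\varepsilon\}\big],
\]
with the expectation taken over the samples and the algorithm's coins. Failed runs earn no credit; otherwise an algorithm could collect welfare by ignoring stability with probability $\delta$. Our positive results are thus guarantees in expectation, whereas those of \citet{LPVZ21} hold surely or with high probability.

Our lower bounds hide a random set of inferior goods. The next lemma shows that if many players receive small bundles, one of them is likely to receive only inferior goods.

\begin{lemma}\label{lem:unlucky}
Partition $G$ into blocks of size at most $h$, and let $I\subseteq G$ be a random set whose intersections with the blocks are independent. Consider $t$ disjoint nonempty bundles of size at most $d$, each contained in $I$ with probability at least $\pi$. The probability that none is contained in $I$ is at most $\exp(-\pi t/(dh))$.
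\end{lemma}
\begin{proof}
A bundle meets at most $d$ blocks, and a block meets at most $h$ bundles. So each bundle shares a block with at most $dh$ bundles, itself included. We can therefore greedily pick at least $t/(dh)$ bundles, no two of which meet the same block. The events that these bundles lie in $I$ are independent.
\end{proof}

\section{Computing PAC Equilibria}\label{sec:template}
Algorithm~\ref{alg:template} imitates serial dictatorship on the samples. It keeps a list $\cH$ of \emph{open} samples, counted with multiplicity, which might still violate the outcome. In each round it finds a set $U$ of candidates for the current player's favorite good. It then either sells her some candidates, or burns a random part of $U$ so that the rest can be given away. Later sections specify how to choose.

\begin{algorithm}[ht]
\DontPrintSemicolon
\LinesNumbered
\KwIn{Samples, the players' values for them, and budgets $b_1>\dots>b_n$}
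$\cH\gets$ the list of nonempty samples; $i\gets1$\;
\While{$\cH$ is nonempty and $i\le n$}{
 $\lambda\gets\max_{S\in\cH}v_i(S)$\;
 $U\gets\bigcup_{S\in\cH}S\;\setminus\bigcup_{S\in\cH:\,v_i(S)<\lambda}S$\;
 $\cH_U\gets$ the samples in $\cH$ that meet $U$\;
 Perform one of the following two steps:\;
 \quad\textbf{Sale:} choose a nonempty $R\subseteq U$; give it to $i$ at price $b_i/|R|$ per good; remove from $\cH$ the samples meeting $R$; $i\gets i+1$\;
 \quad\textbf{Lottery:} draw a random set $K\subseteq U$ to keep; burn $U\setminus K$; remove $\cH_U$ from $\cH$\;
}
Call the goods that are neither sold nor burnt \emph{free}, and price them at $0$\;
\eIf{$n\ge k$}{Give the free goods to distinct players who bought nothing\;}
{Give each free good to an independent, uniformly random player\;}
\caption{Sales and Lotteries}\label{alg:template}
\end{algorithm}

The \emph{trace} of a sample $S\in\cH_U$ is $S\cap U$. The algorithm knows the traces, but not necessarily the set
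\[
T=\Big\{g\in\bigcup_{S\in\cH}S:\ v_i(g)=\lambda\Big\}.
\]

\begin{lemma}\label{lem:trace}
In every round, $\emptyset\ne T\subseteq U$ and every trace meets $T$.
\end{lemma}
\begin{proof}
Every open sample of value $\lambda$ contains a good of $T$, so $T\neq\emptyset$. No sample of smaller value contains such a good, so $T\subseteq U$. Finally, an open sample that meets $U$ has value $\lambda$ by the definition of $U$.
\end{proof}

Each round therefore closes a sample, and there are at most $m$ rounds. Once a good has been sold, or has belonged to the set $U$ of a lottery, it lies in no open sample and is not considered again. When $n\ge k$, there are enough players for the free goods, because each buyer takes at least one good.

Call a sale \emph{sound} if $R\cap T\ne\emptyset$ and $b_i/|R|>b_j$ for all $j>i$. Call a sample \emph{forgiven} if it is closed by a lottery that keeps its whole trace.

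\begin{lemma}\label{lem:consistent}
If all sales are sound, then every sample that violates the output is forgiven.
\end{lemma}
\begin{proof}
The buyer in a sound sale obtains value at least $\lambda$, so she does not prefer any sample that is open at the start of that round. Let $S$ be a nonempty sample that is not forgiven. If $S$ is never closed, then all players bought while it was open, and none prefers it. If a lottery closes $S$, then $S$ contains a burnt good. If a sale to $i$ closes $S$, then players $1,\dots,i$ do not prefer $S$, and later players cannot afford it.
\end{proof}

Call an outcome \emph{standard} if each good is burnt, sold to a player, or given to a player at price $0$, and each buyer's budget is split evenly among the goods sold to her. The usual argument for finite hypothesis classes applies to these outcomes.

\begin{lemma}\label{lem:generalize}
Let $m\ge\frac8\varepsilon\big(k\ln(2n+1)+\ln\frac1\beta\big)$. With probability at least $1-\beta$ over the samples, every standard outcome violated by at most $\varepsilon m/2$ samples is an $\varepsilon$-PAC equilibrium.
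\end{lemma}
\begin{proof}
By a Chernoff bound, a fixed outcome with loss at least $\varepsilon$ is violated by at most $\varepsilon m/2$ samples with probability at most $e^{-\varepsilon m/8}$. There are at most $(2n+1)^k$ standard outcomes.
\end{proof}

We turn to welfare. Let $w_g=\min_iv_i(g)$, let $O$ consist of $\min\{n,k\}$ goods with the largest $w_g$, and define
\[
X=\frac{\sum_i\max_{g\in A_i\cap O}w_g}{\sum_{g\in O}w_g}\in[0,1],
\]
where an empty maximum is $0$. The welfare of any allocation comes from at most $\min\{n,k\}$ goods, and good $g$ contributes at most $\rho w_g$. Thus $\OPT_v\le\rho\sum_{g\in O}w_g$, which gives
\begin{equation}\label{eq:X}
\ER_v(\cA)\ge X/\rho.
\end{equation}
From now on, $\kappa=1$ if $n\ge k$, and $\kappa=1-1/e$ otherwise.

\begin{lemma}\label{lem:welfare}
Suppose that every sale has $|R|\le r$, and that every lottery, given the history before it, keeps each good of $U$ with probability at least $1/r$. Then $\E[X]\ge\kappa/r$ for every fixed list of samples.
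\end{lemma}
\begin{proof}
For the analysis, mark one uniformly random good in each sold set. Say that a good \emph{counts} if it is marked or free. Each good is sold, or enters exactly one lottery, or does neither and is free. In each case it counts with probability at least $1/r$. So the expected total weight $w$ of the goods of $O$ that count is at least $\frac1r\sum_{g\in O}w_g$. If $n\ge k$, these goods go to distinct players, and we are done.

If $n<k$, condition on the marks and on everything before the free goods are handed out. Fix $\tau\ge0$. Suppose that among the goods of $O$ with $w_g>\tau$, there are $y_1$ marked ones and $y_2$ free ones. Then $y_1+y_2\le n$, and the expected number of players who receive at least one of them is
\[
n-(n-y_1)\Big(1-\frac1n\Big)^{y_2}\ \ge\ n\big(1-e^{-(y_1+y_2)/n}\big)\ \ge\ \Big(1-\frac1e\Big)(y_1+y_2).
\]
Integrating over $\tau$ shows that the numerator of $X$ has conditional expectation at least $1-1/e$ times the weight of the goods of $O$ that count.
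\end{proof}

\section{Markets with Distinct Values}\label{sec:distinct}
When several goods could be a player's favorite, the direct algorithm of \citet{LPVZ21} gives her all of them. We instead burn one of them, which releases the others. In each round of Algorithm~\ref{alg:template}, let $B$ be the intersection of all traces, and use the following rule.
\begin{enumerate}
\item If $|B|=1$, sell $B$.
\item Otherwise, run the lottery that burns a uniformly random good of $B$ and keeps the rest of $U$.
\end{enumerate}

\begin{theorem}\label{thm:distinct}
For all $n$, $k$ and budgets, this rule gives a polynomial-time $(\varepsilon,\delta)$-learner for unit demand markets with distinct values, using $O\big((k\log(2n)+\log\frac1\delta)/\varepsilon\big)$ samples. If the disparity is at most $\rho$, its efficiency under every distribution is at least $(1-\delta)\kappa/(2\rho)$.
\end{theorem}
\begin{proof}
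Since values are distinct, $T$ is a single good, and Lemma~\ref{lem:trace} gives $T\subseteq B$. So $B$ is nonempty, and every sale has $R=T$ and price $b_i$, which makes it sound. A lottery burns a good common to all traces, so no sample is forgiven. By Lemma~\ref{lem:consistent}, no sample violates the output.

Apply Lemma~\ref{lem:generalize} with $\beta=\delta$. With probability at least $1-\delta$, the samples are such that the algorithm succeeds whatever its coins are. A lottery has $|B|\ge2$, so it keeps each good with probability at least $\frac12$. Lemma~\ref{lem:welfare} with $r=2$ and \eqref{eq:X} complete the proof.
\end{proof}

The factor of two cannot be avoided, even when all players agree and all goods are worth almost the same.

\begin{theorem}\label{thm:half}
Let $k$ be even, $n\ge k$ and $\eta\in(0,1)$. Let $d\ge2$ be an integer with $\varepsilon\le2/d$, and put $t=\lceil k/d\rceil$. Suppose that $b_j\ge2b_{j+t}$ whenever $j+t\le n$. There is a distribution $\cD$ such that every algorithm, with any number of samples, has efficiency at most
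\[
\frac{1}{1-\eta}\Big(\frac12+\frac{4t}k\Big)+\exp\Big(-\frac{k}{d^2\,2^{d+1}}\Big)
\]
on some market with identical valuations and distinct values in $[1-\eta,1]$.
\end{theorem}
\begin{proof}
Split $G$ into pairs numbered $1,\dots,k/2$, and let $\cD$ be uniform over the pairs. Form $I$ by choosing one good from each pair, uniformly and independently. In pair $j$, the good outside $I$ has value $1-j\eta/k$, and the good in $I$ has value $1-\eta/2-j\eta/k$. All values are distinct, and every pair is strictly better than every subset of $I$. The value of a pair does not depend on $I$, so the algorithm's output is independent of $I$.

Fix an outcome that serves at least $k/2+4t$ players. We show that it is very unlikely to succeed. Let $f$ be the number of pairs contained in a single player's bundle. Call a served player \emph{exposed} if her bundle has at most $d$ goods and contains no whole pair. At most $f$ players hold a whole pair, and at most $k/d\le t$ hold more than $d$ goods. So at least $k/2-f+3t$ players are exposed.

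Choose one good from each exposed player's bundle. The chosen goods lie in the other $k/2-f$ pairs, so in at least $3t$ pairs both goods are chosen. Take $3t$ such pairs. Their $6t$ goods are held by $6t$ different exposed players. Order these pairs by the index of their richer holder, and call those holders $i_1<\dots<i_{3t}$.

Let $i\in\{i_1,\dots,i_t\}$. Both holders of each of the last $t$ pairs have index at least $i+t$. Each of these pairs therefore costs at most $2b_{i+t}\le b_i$. Together they have probability $2t/k\ge2/d\ge\varepsilon$ under $\cD$. If $A_i\subseteq I$, then all of them violate the outcome, and it is not an $\varepsilon$-PAC equilibrium.

Since $i$ is exposed, $\Pr[A_i\subseteq I]=2^{-|A_i|}\ge2^{-d}$. Apply Lemma~\ref{lem:unlucky} to $A_{i_1},\dots,A_{i_t}$, with the pairs as blocks. The outcome succeeds with probability at most
\[
\exp\big(-2^{-d}t/(2d)\big)\le\exp\big(-k/(d^2\,2^{d+1})\big),
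\]
and by \eqref{eq:opt} its efficiency ratio is at most $1$.

Any other outcome has welfare at most $k/2+4t$, while $\OPT_v\ge(1-\eta)k$. The claimed bound therefore holds on average over $I$, and hence for some $I$.
\end{proof}

For fixed $\varepsilon$, taking $d=\lfloor2/\varepsilon\rfloor$ and $\eta=1/k$ gives the bound $\frac12+4\varepsilon+o(1)$. Steep budgets satisfy the hypothesis, but so does $b_j=2^{-j/t}$. When $n=k$, these budgets all lie within the constant factor $2^d$ of each other.

We next show that the dependence on $\rho$ in Theorem~\ref{thm:distinct} is necessary, even for the uniform distribution.

\begin{theorem}\label{thm:uniform}
Let $n\ge k$, $\rho>1$ and $0<\eta<1-1/\rho$, and let $\cD$ be uniform over $2^G$. Consider any budgets and any algorithm that uses $m\ge1$ samples, where $z=\lceil\log_2(mk)\rceil<k$. There is a market with distinct values and disparity at most $\rho$ on which
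\[
\E[\ER_v(\cA)]\le\frac1{1-\eta}\Big(\frac1\rho+\frac{z+2}k\Big).
\]
\end{theorem}
\begin{proof}
Write $G=\{g_1,\dots,g_k\}$ and $Z=\{g_1,\dots,g_z\}$, and fix $1\ge u_1>\dots>u_k\ge1-\eta$. Let $\varphi$ be a uniformly random bijection from the players $z+1,\dots,k$ to $G\setminus Z$. Set $v_i(g_j)=\rho u_j$ if $g_j\in Z$, or if $z<i\le k$ and $g_j=\varphi(i)$. Set $v_i(g_j)=u_j$ otherwise. Values are distinct because $\rho(1-\eta)>1$. Serial dictatorship gives $Z$ to the first $z$ players and $\varphi(i)$ to each player $z<i\le k$. Hence $\OPT_v\ge\rho(1-\eta)k$.

With probability at least $1-m2^{-z}\ge1-1/k$, every sample meets $Z$. This event does not depend on $\varphi$, and when it occurs, neither do the observed values. Conditioned on it, the expected number of players with $\varphi(i)\in A_i$ is at most $\E[\sum_i|A_i\setminus Z|]/(k-z)\le1$. The conditional expected welfare is thus at most $\rho z+\rho+k$. In any case the welfare is at most $\rho k$, so its expectation is at most $\rho(z+2)+k$. Divide by $\rho(1-\eta)k$ and fix a worst $\varphi$.
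\end{proof}

So for $n\ge k$ and $\rho\le k/\log_2(mk)$, the earlier bound of $\log n/(\rho n)$ can be raised, in expectation, to order $1/\rho$ and no further.

The construction also limits a second result of \citet{LPVZ21}. For $n=k$ and the uniform distribution, they obtain efficiency $1$ with high probability if each player prefers fewer than $\log_2k$ goods to her equilibrium good. In our instance each player prefers at most $z$ goods to hers, and $z\le(c+1)\log_2k+1$ when $m\le k^c$. With polynomially many samples, their threshold can thus be raised by at most a constant factor.

\section{Markets with Ties}\label{sec:ties}
With distinct values, two samples of equal value must share their best good. Ties remove this inference.

\begin{example}
Take three goods, and suppose that all three pairs are sampled. If values are distinct, the best good is the one missing from the worst pair. If instead all pairs have value $1$, then any one of the goods might be worth less than $1$. The learner cannot break the tie by perturbing the values of goods, since it does not know which good attains a sample's value.
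\end{example}

We now give a rule for Algorithm~\ref{alg:template} that allows ties, provided that budgets are well separated. Fix an integer $r\ge2$. Call $K\subseteq U$ \emph{light} if it contains the traces of at most an $\varepsilon/2$ fraction of the samples in $\cH_U$. Use the first of the following cases that applies.
\begin{enumerate}
\item If some trace has at most $r$ goods, sell that trace.
\item If some distribution over light sets contains each good of $U$ with probability at least $1/r$, use it as the lottery.
\item Otherwise, take a distribution $\mu$ on $U$ with $\mu(K)<1/r$ for every light $K$. Make $r$ independent draws from $\mu$, and sell the set of goods drawn.
\end{enumerate}
The distribution in Case 3 exists by the minimax theorem:
\[
\max_{\nu}\ \min_{g\in U}\ \Pr_{K\sim\nu}[g\in K]\ =\ \min_\mu\ \max_{K\text{ light}}\ \mu(K),
\]
where $\nu$ ranges over distributions on light sets. The empty set is light, so both sides are defined. In other words, either a lottery can save a $1/r$ share of $U$, or a few random goods are very likely to include a favorite. The rule depends only on the observed data, but we do not claim that it runs in polynomial time.

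\begin{theorem}\label{thm:tiesalg}
Suppose that $b_i>rb_{i+1}$ for all $i<n$, and that at least one of the following holds:
\[
\text{(a) } r^{r-2}\ge2k/\delta,\qquad\text{(b) }(r/2)^r\ge4/\varepsilon,\qquad\text{(c) }r^2\ge k.
\]
Then this rule gives an $(\varepsilon,\delta)$-learner for unit demand markets with ties allowed, using $O\big((k\log(2n)+\log\frac r\delta)/\varepsilon\big)$ samples. If the disparity is at most $\rho$, its efficiency under every distribution is at least $(\kappa-1/r)/(\rho r)$.
\end{theorem}
\begin{proof}
We first show that all sales are sound with probability at least $1-\delta/(2r^2)$. Every sale has $|R|\le r$, so the condition on prices holds. Sales in Case 1 meet $T$ by Lemma~\ref{lem:trace}. It remains to consider rounds in which every trace has more than $r$ goods.

Suppose (a) holds. By Lemma~\ref{lem:trace}, $U\setminus T$ contains no trace, so it is light. A sale in Case 3 therefore misses $T$ with probability $\mu(U\setminus T)^r\le r^{-r}$, whatever the history. There are at most $k$ sales, and $kr^{-r}\le\delta/(2r^2)$.

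Suppose (b) holds. We show that Case 2 applies, so Case 3 never occurs. Let $J$ contain each good of $U$ independently with probability $2/r$. Set $K=J$ if $J$ is light, and $K=\emptyset$ otherwise. Fix $g\in U$ and condition on $g\in J$. Each trace has at least $r$ goods other than $g$, so it lies in $J$ with probability at most $(2/r)^r\le\varepsilon/4$. By Markov's inequality, $J$ is light with conditional probability at least $\frac12$. Hence $\Pr[g\in K]\ge1/r$.

Suppose (c) holds. A uniformly random $r$-subset of $U$ contains no trace, and it contains each good with probability $r/|U|\ge r/k\ge1/r$. Again Case 2 applies.

Different lotteries close different samples, and each lottery forgives at most an $\varepsilon/2$ fraction of those it closes. So at most $\varepsilon m/2$ samples are forgiven. By Lemma~\ref{lem:consistent}, and Lemma~\ref{lem:generalize} with $\beta=\delta/(2r^2)$, the algorithm fails with probability at most $\delta/r^2$. Since $X\le1$, Lemma~\ref{lem:welfare} gives
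\[
\E[X\cdot\mathbf 1\{\text{success}\}]\ \ge\ \frac\kappa r-\frac1{r^2},
\]
and \eqref{eq:X} completes the proof.
\end{proof}

Our main lower bound shows that this loss is necessary. Recall that $M=\min\{k/\delta,1/\varepsilon\}$. The parameter $a$ below serves only to sharpen the constant, and can be read as $1$ at first.

\begin{theorem}\label{thm:tieslower}
Let $n\ge k$ and $\eta\in(0,1]$. Let $a\ge1$ and $s\ge2$ be integers with
\[
as^2\le k\qquad\text{and}\qquad(11as)^{s+5}\le M.
\]
Put $t=\lceil k/(as)\rceil$, and suppose that $b_j\ge s\,b_{j+t}$ whenever $j+t\le n$. Consider the markets with identical unit demand valuations and values in $\{1-\eta,1\}$. There is a distribution $\cD$ such that every $(\varepsilon,\delta)$-learner for these markets, with any number of samples, has efficiency at most $(1+14/a)/s$ on one of them.
\end{theorem}
\begin{proof}
Let $h=as^2$ and $c=\lfloor k/h\rfloor$. Partition $G$ into $c$ blocks with sizes in $[h,2h)$. The distribution $\cD$ picks a uniformly random block, and then a uniformly random $s$-subset of it. Form $I$ by choosing a uniformly random $(s-1)$-subset of each block, independently. Goods in $I$ have value $1-\eta$, and all others have value $1$.

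Every bundle in the support of $\cD$ contains a good outside $I$, and so has value $1$. The learner's output is therefore independent of $I$. By \eqref{eq:opt},
\begin{equation}\label{eq:optties}
\OPT_v\ \ge\ k-sc\ \ge\ k\Big(1-\frac1{as}\Big).
\end{equation}
Call an outcome \emph{large} if it serves at least $k/s+4t$ players. We show that in a large outcome many players are at risk, and then that the learner can rarely take this risk and succeed.

\medskip\noindent\textbf{Players at risk.} Fix a large outcome, and list its served players from richest to poorest. Let $Q$ be the last $2t$ of them. Skip the $t$ players before those, and let $P$ be the remaining ones, so that $|P|\ge k/s+t$. At most $k/s$ players hold $s$ or more goods. Hence there is a set $P'\subseteq P$ of $t$ players who each hold between $1$ and $s-1$ goods.

If $i\in P'$ and $j\in Q$, then $j\ge i+t$, so each good held by $j$ costs at most $b_j\le b_i/s$. Player $i$ can thus afford any $s$ goods held by members of $Q$. Let $y_1,\dots,y_c$ be the numbers of such goods in the blocks. Their sum is at least $2t\ge2sk/h\ge2sc$. The number of bundles in the support of $\cD$ that consist of such goods is
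\[
\sum_{l=1}^c\binom{y_l}{s}\ \ge\ \sum_{l=1}^c(y_l-s+1)\ \ge\ c.
\]
Each has probability at least $1/\big(c\binom{2h}{s}\big)$. Their total probability is therefore at least
\[
\binom{2h}{s}^{-1}\ \ge\ (2eas)^{-s}\ \ge\ \frac1M\ \ge\ \varepsilon.
\]
All these bundles have value $1$. So the outcome fails if $A_i\subseteq I$ for even one $i\in P'$.

\medskip\noindent\textbf{The size of the risk.} Take $j\le s-1$ given goods in a block of size $h'<2h$. They all lie in $I$ with probability
\[
\prod_{l=0}^{j-1}\frac{s-1-l}{h'-l}\ \ge\ \Big(\frac{s-1}{2eh}\Big)^j\ \ge\ (11as)^{-j}.
\]
For the first inequality, the geometric mean of the numerators is at least $((s-1)!)^{1/(s-1)}\ge(s-1)/e$. The second uses $s-1\ge s/2$ and $4e<11$. Multiplying over blocks gives $\Pr[A_i\subseteq I]\ge(11as)^{-s}$ for each $i\in P'$.

Apply Lemma~\ref{lem:unlucky} with bundle size at most $s$ and block size at most $2h$. Since $t/(2hs)\ge k/(2a^2s^4)$, every fixed large outcome succeeds with probability at most $e^{-x}$ over $I$, where
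\[
x=\frac{k}{2a^2s^4(11as)^s}\ \ge\ \frac{\delta\,(11as)^5}{2a^2s^4}\ \ge\ \delta as.
\]
Here we used $k/\delta\ge M\ge(11as)^{s+5}$.

\medskip\noindent\textbf{Efficiency.} Let $q$ be the probability that the output is large. The learner fails with probability at most $\delta$ for each $I$, and hence also on average over $I$. As the output is independent of $I$, this gives $q(1-e^{-x})\le\delta$. The probability that the output is both large and successful is thus at most
\[
qe^{-x}\ \le\ \frac{\delta}{e^x-1}\ \le\ \frac\delta x\ \le\ \frac1{as}.
\]
By \eqref{eq:opt}, such outputs contribute at most $1/(as)$ to the efficiency.

Since $k/(as)\ge2$, we have $t\le\frac{3k}{2as}$. An outcome that is not large therefore has welfare at most $\frac ks(1+\frac6a)$. By \eqref{eq:optties}, its efficiency ratio is at most
\[
\frac{1+6/a}{s\,(1-1/(as))}\ \le\ \frac{(1+6/a)(1+1/a)}s\ \le\ \frac{1+13/a}{s}.
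\]
Adding the two contributions proves the bound on average over $I$, and hence for some $I$.
\end{proof}

The theorem applies whether the inferior goods are almost as good as the others ($\eta$ near $0$) or worthless ($\eta=1$). It also does not need exponentially large budgets. For $a=1$ and $n=k$, the choice $b_j=s^{-j/t}$ is admissible and has $b_1/b_n\le s^s\le1/\varepsilon$.

For steep budgets, Theorems~\ref{thm:tiesalg} and~\ref{thm:tieslower} match.

\begin{corollary}\label{cor:ties}
Let $n\ge k$, let budgets be steep, and suppose $M\ge16$. Put $\ell=\ln M/\ln\ln M$. Let $E^*$ be the supremum, over $(\varepsilon,\delta)$-learners for identical unit demand valuations with ties allowed, of their worst-case efficiency. Then
\[
E^*=\Theta\Big(\frac1{\min\{\ell,\sqrt k\}}\Big),
\]
with absolute constants. If $M\to\infty$ and $\ell=o(\sqrt k)$, then $E^*=(1+o(1))/\ell$. In particular, for $\varepsilon=1/k$ and any $\delta\in(0,1)$,
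\[
E^*=(1+o(1))\,\frac{\ln\ln k}{\ln k}.
\]
\end{corollary}
\noindent(Proof in Appendix~\ref{app:ties}.)\medskip

Some separation between budgets is needed in Theorems~\ref{thm:half} and~\ref{thm:tieslower}. When budgets are close, as they are in the experiments of \citet{LPVZ21}, prices alone rule out every bundle that is not a single good.

\begin{prop}\label{prop:flat}
If $n\ge k$ and $b_1<2b_k$, there is an $(\varepsilon,\delta)$-learner for unit demand markets, with ties allowed, whose efficiency is at least $(1-\delta)/\rho$ whenever the disparity is at most $\rho$.
\end{prop}
\begin{proof}
Call a good \emph{known} if it was sampled as a singleton. For $i=1,\dots,k$, sell player $i$ her best unsold known good at price $b_i$. If there is none, sell her any unsold good at that price.

A bundle of two or more goods costs at least $2b_k>b_1$, and players after $k$ can afford no good. A known good that player $i\le k$ can afford was available at her turn, so she does not prefer it to her own. No sample violates this standard outcome, and $X=1$. Now apply Lemma~\ref{lem:generalize} with $\beta=\delta$, and \eqref{eq:X}.
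\end{proof}

\section{Conclusions and Future Work}
Learning a stable outcome can be costly even when finding an optimal allocation is trivial and an optimal equilibrium exists. For identical unit demand valuations, $n\ge k$ and steep budgets, the cost is a factor of two with distinct values and small $\varepsilon$. With ties and $\varepsilon=1/k$, it is asymptotically $\ln k/\ln\ln k$. More data from the same distribution does not reduce either cost.

Two gaps remain, both for ties. First, our algorithms cover well separated budgets and, when $n\ge k$, close budgets. We do not know whether intermediate budgets force a larger loss. Second, for unbounded disparity our guarantee loses the product of $\rho$ and $\min\{\ell,\sqrt k\}$, while our lower bounds establish these two losses only separately. It would also be interesting to isolate the cost of learning stability for additive and gross substitutes valuations.

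\appendix
\section{Missing Proofs from Section~\ref{sec:ties}}\label{app:ties}

\begin{proof}[Proof of Corollary~\ref{cor:ties}]
For $M\ge16$ we have $\ell\ge e$. Moreover, $\ell\to\infty$ exactly when $M\to\infty$, and then $\ell\ln\ell=(1+o(1))\ln M$. Fix $\xi\in(0,1)$.

\medskip\noindent\textbf{Achievability.} Let $r_0=\lceil(1+\xi)\ell\rceil$. The logarithms of $r_0^{r_0-2}$ and $(r_0/2)^{r_0}$ are both $(1+\xi+o(1))\ln M$. So both quantities are at least $4M$ once $M\ge M_0$, for a constant $M_0$ depending on $\xi$. If $M<M_0$, use instead the constant $r_0$ that corresponds to $M_0$. In either case $r_0$ satisfies condition (a) of Theorem~\ref{thm:tiesalg} if $M=k/\delta$, and condition (b) if $M=1/\varepsilon$.

Let $r=\min\{r_0,\lceil\sqrt k\,\rceil\}$. Then $r$ satisfies one of (a)--(c). Also $2\le r\le k$, so steep budgets meet the theorem's hypothesis. With $\kappa=\rho=1$ we obtain $E^*\ge(1-1/r)/r$. Taking $\xi=\frac12$ gives $E^*=\Omega(1/\min\{\ell,\sqrt k\})$. If $M\to\infty$ and $\ell=o(\sqrt k)$, then eventually $r=r_0$, so $\liminf\ell E^*\ge1/(1+\xi)$.

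\medskip\noindent\textbf{Impossibility.} Steep budgets satisfy the hypothesis of Theorem~\ref{thm:tieslower}, because $s\le k$ and $t\ge1$. If $\min\{\ell,\sqrt k\}$ is below an absolute constant, then $E^*\le1$ by \eqref{eq:opt}, which suffices. Otherwise take $a=1$ and $s=\lfloor\frac12\min\{\ell,\sqrt k\}\rfloor\ge2$. Then $s^2\le k$, and
\[
(s+5)\ln(11s)\ \le\ (\ell/2+5)\ln(6\ell)\ \le\ \ln M
\]
provided that the constant is large enough. Theorem~\ref{thm:tieslower} gives $E^*\le15/s$.

If $M\to\infty$ and $\ell=o(\sqrt k)$, take $a=\lfloor\min\{\ln\ell,\,k/\ell^2\}\rfloor$ and $s=\lfloor(1-\xi)\ell\rfloor$. Then $a\to\infty$ and $as^2\le k$. Also
\[
(s+5)\ln(11as)=(1-\xi+o(1))\ln M,
\]
which is eventually at most $\ln M$. Theorem~\ref{thm:tieslower} gives $\limsup\ell E^*\le1/(1-\xi)$. Letting $\xi\to0$ shows that $\ell E^*\to1$.

Finally, $\varepsilon=1/k$ gives $M=k$ for every $\delta\in(0,1)$, and $\ln k/\ln\ln k=o(\sqrt k)$.
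\end{proof}

\end{document}
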